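# How far can the Terrell–Székely–Móri inequality be improved for discrete distributions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Székely and Móri (1985) showed that the correlation of the order statistics $X_{i:n}$, $X_{j:n}$ ($i<j$) of a random sample is at most $r=\sqrt{i(n+1-j)/(j(n+1-i))}$. For $n=2$, Papadatos (2022) found the best bound for uniform populations of size $N$.

We treat all sample sizes and all parents supported on at most $N$ points, with arbitrary probabilities. The largest possible relative improvement of the bound, over all $i,j,n$, is shown to be $(2\pi\sqrt3+o(1))N^{-2}$. For $N\ge3$, the best relative improvement for the maximal correlation is $\min\{N^{-2},N^{-1}\sqrt{1-r^2}\}$, up to absolute constants. For the Pearson correlation it can be larger by a factor of order $\sqrt{j-i}$, which decays at a Gaussian rate beyond an explicit threshold in $N$. Our two bounds for the Pearson correlation agree up to absolute constants, including one in an exponent, and a factor $\sqrt{1+\log(j-i)}$.

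*MSC:* Primary 60E15; Secondary 62G30, 62H20.

*Key words and phrases:* order statistics; discrete distributions; maximal correlation; quantization.

## 1 Introduction and main results

Let $X_{1:n}\le\cdots\le X_{n:n}$ be the order statistics of $n$ independent observations from a non-degenerate distribution $F$. Write $\rho(X,Y)$ for the Pearson correlation and $R(X,Y)=\sup_{f,g}\rho(f(X),g(Y))$ for the maximal correlation. Terrell (1983) proved that $\rho(X_{1:2},X_{2:2})\le1/2$ for continuous $F$ with finite variance. Székely and Móri (1985) extended this to the inequality
$$
\rho(X_{i:n},X_{j:n})\le R(X_{i:n},X_{j:n})\le r:=\sqrt{\frac{i(n+1-j)}{j(n+1-i)}},\qquad 1\le i<j\le n, \tag{1.1}
$$
in which $\rho=r$ only for rectangular parents.

For sampling without replacement from a finite population of more than $n$ elements, the best constant is still $r$; see López-Blázquez and Castaño-Martínez (2006) and Papadatos and Xifara (2013). Independent sampling produces ties, and then the constant can be lowered.

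**Theorem 1.1** (Papadatos, 2022). If $F$ is non-degenerate and uniform on a population of $N$ numbers, not necessarily distinct, then
$$
\rho(X_{1:2},X_{2:2})\le\frac12\Big(1-\frac3{2N^2+1}\Big),
$$
with equality exactly for equally spaced populations.

Papadatos also showed that, for $N\ge3$, the maximal correlation of this pair is strictly larger than his bound when the $N$ numbers are distinct. He asked what happens to both correlations for general $i,j,n$ and general probabilities on $N$ points. We study the best bounds that depend on the parent only through $N$.

**Definition 1.1** (Losses due to discreteness). Let $\rho_N^*$ and $R_N^*$ be the suprema of $\rho(X_{i:n},X_{j:n})$ and $R(X_{i:n},X_{j:n})$ over all non-degenerate $F$ supported on at most $N$ points. The corresponding relative losses are
$$
D_N=D_N(i,j{:}n):=1-\rho_N^*/r,\qquad \Delta_N=\Delta_N(i,j{:}n):=1-R_N^*/r.
$$

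Thus $0\le\Delta_N\le D_N\le1$. Put
$$
d:=j-i,\qquad \eta:=\sqrt{1-r^2},\qquad s:=\eta\sqrt d.
$$
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

López-Blázquez and Salamanca-Miño (2021) treated the maximal correlation for discrete parents by numerical optimization. Drach, Berg, Ordentlich and Shayevitz (2026) bounded the correlation of finitely valued functions of a general random pair, in terms of a quantization error and the gap between the first two canonical correlations. For order statistics their bound gives $\Delta_N\ge c\eta^2/N^2$. We shall see that this is the correct order only when $\eta$ stays away from zero.

Our first result gives the limit of all discrete refinements of (1.1).

**Theorem 1.2.** With suprema over all $1\le i<j\le n<\infty$,
$$
\lim_{N\to\infty}N^2\sup_{i,j,n}D_N(i,j{:}n)=\lim_{N\to\infty}N^2\sup_{i,j,n}\Delta_N(i,j{:}n)=2\pi\sqrt3.
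$$
In particular, $D_N\le C/N^2$ for all $i,j,n$ and all $N\ge2$.

Hence the number of atoms needed to reach a given fraction of $r$ stays bounded as $n$ grows. The next result determines the order of $\Delta_N$ in all four parameters.

**Theorem 1.3.** For all $1\le i<j\le n$ and $N\ge3$,
$$
\Delta_N\asymp\min\Big\{\frac1{N^2},\frac\eta N\Big\}.
$$

The Pearson correlation has an additional regime.

**Theorem 1.4.** Let $1\le i<j\le n$ and $N\ge3$. If $N\eta\ge1$, then $D_N\asymp N^{-2}$. If $N\eta\le1$, then
$$
c\,\frac\eta N\Big(1+\sqrt d\,e^{-CN^2s^2}\Big)\le D_N\le C\,\frac\eta N\Big(\sqrt{1+\log d}+\sqrt d\,e^{-cN^2s^2}\Big). \tag{1.2}
$$

In particular, $D_N/\Delta_N\asymp\sqrt{j-i}$ for $3\le N\le1/s$, so the two losses can differ by an unbounded factor. The reason is as follows. When $r$ is close to one, the larger uniform order statistic equals the smaller one plus a shift of about $s$ standard deviations and a noise of about $\eta$ standard deviations. Two different step functions can absorb the shift. A single step function can do so by repeating itself with the shift as a period, but this takes at least about $1/s$ steps.

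For $i=\lfloor n/2\rfloor$ and $d=o(n)$ we have $\eta\sim2\sqrt{d/n}$ and $s\sim2d/\sqrt n$. Substitution in Theorems 1.3 and 1.4 gives the following.

**Corollary 1.1.** Let $i=\lfloor n/2\rfloor$ and $j=i+\lfloor n^\beta\rfloor$, where $0<\beta<1$, and let $n\to\infty$.

(a) For fixed $N\ge3$ we have $R_N^*\to1$, whereas $\rho_N^*\to1$ if and only if $\beta\ne1/2$.

(b) If $\beta<1/2$ and $N=\lfloor n^\nu\rfloor$ with $\nu>0$, then $D_N=n^{-\gamma+o(1)}$, where
$$
\gamma=\begin{cases}\nu+\frac12-\beta,&\nu\le\frac12-\beta,\\[2pt] \nu+\max\{\nu,\frac{1-\beta}2\},&\nu>\frac12-\beta.\end{cases}
$$
The exponent therefore jumps by $\beta/2$ at $\nu=\frac12-\beta$.

## 2 Proof of Theorem 1.2

We begin with facts used in all the proofs. Put $m=n+1$. Let $U=U_{i:n}$ and $V=U_{j:n}$ be order statistics from the uniform distribution on $(0,1)$, with densities $p_1,p_2$ (zero outside $(0,1)$), means $\mu_1,\mu_2$ and variances $\sigma_1^2,\sigma_2^2$. Then
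$$
\sigma_1^2=\frac{i(m-i)}{m^2(m+1)},\qquad \sigma_2^2=\frac{j(m-j)}{m^2(m+1)},\qquad \eta^2=\frac{dm}{j(m-i)}\ge\max\Big\{\frac dj,\frac d{m-i}\Big\}. \tag{2.1}
$$
We write $X=(U-\mu_1)/\sigma_1$, and $\|\cdot\|$ denotes the $L^2$ norm.

A parent with at most $N$ atoms corresponds to a partition of $(0,1)$ into at most $N$ intervals, called *cells*. Hence $R_N^*$ is the supremum of $\rho(f(U),g(V))$ over step functions $f,g$ on a common such partition. For $\rho_N^*$ we require in addition that $f=g$ be nondecreasing.

Recall that
$$
\begin{aligned}
B:=U/V&\sim\mathrm{Beta}(i,d)&&\text{is independent of }V,\\
(1-V)/(1-U)&\sim\mathrm{Beta}(m-j,d)&&\text{is independent of }U.
\end{aligned} \tag{2.2}
$$
Consequently, conditioning a nondecreasing function of either variable on the other gives a nondecreasing function. In particular, nondecreasing functions of $U$ and $V$ are nonnegatively correlated.

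Let $\{\varphi_k\}$ and $\{\psi_k\}$ be the orthonormal polynomials of $U$ and $V$, with positive leading coefficients. If $f=\sum f_k\varphi_k$ and $g=\sum g_k\psi_k$, then
$$
\mathbb Ef(U)g(V)=\sum_{k\ge0}r_kf_kg_k,\qquad r_k=\prod_{l=0}^{k-1}\sqrt{\frac{(i+l)(m-j+l)}{(j+l)(m-i+l)}}; \tag{2.3}
$$
see Papadatos and Xifara (2013, Sections 2 and 3). Here $r_1=r$. For $a\ge1$, Bernoulli's inequality gives $(1+d/(a+l))^{l+1}\ge1+d/a$. Taking $a=i$ and $a=m-j$, we obtain
$$
r_k\le r^{H_k},\qquad H_k=1+\tfrac12+\cdots+\tfrac1k. \tag{2.4}
$$

If $Z$ has a log-concave density $p$, distribution function $P$, mean $\mu$ and variance $\sigma^2$, then
$$
p\le\frac1\sigma,\qquad p\ge\frac1{16\sigma}\ \text{ on }\Big[\mu-\frac\sigma9,\mu+\frac\sigma9\Big],\qquad \mathbb P(|Z-\mu|>x\sigma)\le e^{1-x}; \tag{2.5}
$$
see Lovász and Vempala (2007, Section 5). Also $p\ge\min\{P,1-P\}/(2\sigma)$, by Bobkov (1999, Proposition 4.1). Hence, for $h>0$ and $q=\min\{P(x),1-P(x)\}$,
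$$
\mathbb P(x<Z\le x+h)\ge\frac q4\min\Big\{1,\frac h\sigma\Big\}. \tag{2.6}
$$
Indeed, either the left side is at least $q/2$, or $\min\{P,1-P\}\ge q/2$ throughout the interval. Beta variables with parameters at least one are log-concave, and so are their logarithms.

**Lemma 2.1.** Let $\kappa=6\pi\sqrt3$. Every beta density $p$, with variance $\sigma^2$, satisfies $(\int p^{1/3})^3\le\kappa\sigma^2$.

**Proof:** Put $\omega(x)=\Gamma(\frac{x+2}3)^2/[\Gamma(\frac{x+1}3)\Gamma(\frac{x+3}3)]$. Then $\omega\le1$ because $\log\Gamma$ is convex, and $\omega$ increases because $(\log\Gamma)'$ is concave. The triplication formula reads $\Gamma(\frac{x+2}3)^3=2\pi\,3^{-x-1/2}\Gamma(x+1)\omega(x)$. For the $\mathrm{Beta}(a,b)$ density it yields
$$
\Big(\int p^{1/3}\Big)^3=\frac{\Gamma(\frac{a+2}3)^3\Gamma(\frac{b+2}3)^3\,\Gamma(a+b)}{\Gamma(\frac{a+b+4}3)^3\,\Gamma(a)\Gamma(b)}
=\kappa\sigma^2\,\frac{a+b}{a+b+2}\,\frac{\omega(a)\omega(b)}{\omega(a+b+2)}\le\kappa\sigma^2.\qquad\square
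$$

**Lemma 2.2** (A nearly extremal parent). Uniformly in $i,j,n$, we have $D_N\le(2\pi\sqrt3+o(1))N^{-2}$.

**Proof:** We combine the cube-root rule of Panter and Dite (1951) with random shifts of a lattice, a device known as dithering (Gray and Stockham, 1993). All $O$ and $o$ terms below refer to $N\to\infty$ and are uniform in $i,j,n$.

*Construction.* Let $M=\lfloor N^{1/4}\rfloor$ and $I_l=[\mu_l-M\sigma_l,\mu_l+M\sigma_l]$, $l=1,2$. Call the points $\mu_l+k\sigma_l/M$, with $|k|\le M^2$ and $l=1,2$, *nodes*. Call the intervals between consecutive nodes *blocks*. For a block $J$ set
$$
x_J=\mathbf 1_{\{J\subset I_1\}}\sigma_1^{-2}\sup_Jp_1,\qquad y_J=\mathbf 1_{\{J\subset I_2\}}\sigma_2^{-2}\sup_Jp_2,\qquad w_J=x_J^{1/3}+y_J^{1/3}.
$$
Blocks in $I_l$ have length at most $\sigma_l/M$, and the unimodal function $p_l^{1/3}$ has total variation at most $2\sigma_l^{-1/3}$. Lemma 2.1 therefore gives
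$$
\sum_J|J|w_J\le H:=2\kappa^{1/3}+4/M.
$$
Put $N'=N-16M^3$, $k_J=M+\lceil N'|J|w_J/H\rceil$ and $h_J=|J|/k_J$. Then $h_Jw_J\le H/N'$, so
$$
\Sigma:=\sum_J|J|h_J^2w_J^3\le H^3/N'^2=(8\kappa+o(1))N^{-2}. \tag{2.7}
$$

Independently for each block $J$, choose a lattice of span $h_J$ with a uniformly distributed shift. Write $\mathbb E'$ for expectation over these shifts. Let $\mathcal C$ consist of all the nodes and, for each $J$, the points of its lattice interior to $J$. There are at most $4M^2+2$ nodes, so $|\mathcal C|\le N'+16M^3=N$. Let $g(u)$ be the point of $\mathcal C$ nearest to $u$, taking the smaller in case of a tie. This function is nondecreasing and has at most $N$ values.

*The rounding errors.* Put $e(u)=g(u)-u$. For $u\in J$, let $\tilde e(u)$ be the error of rounding $u$ to the entire lattice chosen for $J$. Under $\mathbb E'$, it has mean zero and variance $h_J^2/12$, and errors in different blocks are independent. Define
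$$
\alpha=\frac{e(U)}{\sigma_1},\quad \beta=\frac{e(V)}{\sigma_2},\quad \tilde\alpha=\frac{\tilde e(U)}{\sigma_1}\mathbf 1_{\{U\in I_1\}},\quad \tilde\beta=\frac{\tilde e(V)}{\sigma_2}\mathbf 1_{\{V\in I_2\}}.
$$
On $J$, both $e$ and $\tilde e$ are bounded by $h_J/2$, and they agree almost everywhere except within $h_J/2$ of the endpoints. Moreover $|e(u)|\le|u-\mu_1|$ everywhere, since $\mu_1$ is a node. Thus, for every choice of shifts,
$$
\|\tilde\alpha\|^2\le\Sigma,\qquad \|\alpha-\tilde\alpha\|^2\le\sum_Jx_Jh_J^3+\mathbb E[X^2;|X|>M]\le\frac\Sigma M+Ce^{-M/2}=o(N^{-2}).
$$
The same bounds hold for $\tilde\beta$ and $\beta-\tilde\beta$. Denoting Fourier coefficients by subscripts, (2.3) gives
$$
\frac{\rho(g(U),g(V))}r=\frac{(1+\alpha_1)(1+\beta_1)+\sum_{k\ge2}(r_k/r)\alpha_k\beta_k}{\big[(1+\alpha_1)^2+\sum_{k\ge2}\alpha_k^2\big]^{1/2}\big[(1+\beta_1)^2+\sum_{k\ge2}\beta_k^2\big]^{1/2}}.
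$$
Since $\|\alpha\|,\|\beta\|=O(1/N)$ and $r_k\le r$ for $k\ge2$, expanding this ratio shows that
$$
1-\frac{\rho(g(U),g(V))}r\le\frac{\|\tilde\alpha\|^2+\|\tilde\beta\|^2}2-S+o(N^{-2}),\qquad S:=\sum_{k\ge2}\frac{r_k}r\tilde\alpha_k\tilde\beta_k. \tag{2.8}
$$
The first term on the right has $\mathbb E'$-mean at most $\frac1{24}\sum_J|J|h_J^2(x_J+y_J)$.

*The cross term.* By the lower bound in (2.5), the coefficients of $\varphi_k(U)$, as a polynomial in $X$, are bounded in terms of $k$ alone. The tail bound then gives $\mathbb E\varphi_k(U)^4\le C_k$, where $C_k$ denotes a constant depending only on $k$. For $J\subset I_1$ we have $\mathbb P(U\in J)\le1/M$, so $\mathbb E[\varphi_k(U)^2;U\in J]\le C_kM^{-1/2}$. Independence of the blocks and the Cauchy–Schwarz inequality yield
$$
\mathbb E'\tilde\alpha_k^2=\sum_{J\subset I_1}\mathbb E'\big(\mathbb E[\tilde\alpha\varphi_k(U);U\in J]\big)^2\le C_kM^{-1/2}\Sigma=o(N^{-2}) \tag{2.9}
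$$
for each fixed $k\ge0$. The same holds for $\tilde\beta_k$.

Suppose $r\le1/3$. By (2.4), the terms of $S$ with $k>K$ contribute at most $3^{1-H_K}\Sigma$ in absolute value. The remaining terms are covered by (2.9). As $K$ is arbitrary, $\mathbb E'|S|=o(N^{-2})$.

Suppose $r>1/3$. By (2.3), and by (2.9) for $k=0,1$,
$$
-\mathbb E'S\le3\,|\mathbb E'\mathbb E\tilde\alpha\tilde\beta|+o(N^{-2}).
$$
Only pairs $(U,V)$ in a common block $J\subset I_1\cap I_2$ contribute to $\mathbb E'\mathbb E\tilde\alpha\tilde\beta$. For such a block, $|\mathbb E'\tilde e(u)\tilde e(v)|\le h_J^2/12$ and $\mathbb P(U,V\in J)\le|J|\sigma_1\sigma_2\sqrt{x_Jy_J}$.

In both cases, therefore, $-\mathbb E'S\le\frac14\sum_J|J|h_J^2\sqrt{x_Jy_J}+o(N^{-2})$. The arithmetic–geometric mean inequality gives $x_J+y_J+6\sqrt{x_Jy_J}\le w_J^3$. Averaging (2.8) and using (2.7), we conclude that
$$
D_N\le\Sigma/24+o(N^{-2})=(\kappa/3+o(1))N^{-2}.\qquad\square
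$$

**Lemma 2.3.** We have $\sup_{i,j,n}\Delta_N\ge(2\pi\sqrt3-o(1))N^{-2}$.

**Proof:** Let $\mathcal E(K)>0$ be the least mean square error in approximating a standard normal variable by a variable with at most $K$ values. The Panter–Dite formula states that $K^2\mathcal E(K)\to\pi\sqrt3/2$; see Graf and Luschgy (2000, Theorem 6.2).

Fix $N$, take $i=m-j=k$ and $d=k^2$, and let $k\to\infty$. Then $r\to0$, and $X\mathbf 1_{\{U<1/2\}}$ converges to the standard normal law together with its second moment. It can thus be coupled with a standard normal variable at $L^2$ distance $o(1)$.

Consider a partition with $K_1$ cut points below $1/2$ and $K_2$ above it, where $K_1+K_2\le N-1$. Let $f,g$ be step functions on it with $f(U)$ and $g(V)$ standardized. Since $f(U)\mathbf 1_{\{U<1/2\}}$ takes at most $K_1+2$ values,
$$
1-f_1^2=\|X-f_1f(U)\|^2\ge\|(X-f_1f(U))\mathbf 1_{\{U<1/2\}}\|^2\ge\mathcal E(K_1+2)-o(1),
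$$
uniformly in $f$ and the partition. By symmetry, $1-g_1^2\ge\mathcal E(K_2+2)-o(1)$. Also $\rho(f(U),g(V))/r\le(f_1^2+g_1^2)/2+\sqrt r$, by (2.3) and (2.4). Hence
$$
\sup_{i,j,n}\Delta_N\ge\frac12\min_{N_1+N_2\le N+3}\{\mathcal E(N_1)+\mathcal E(N_2)\}.
$$
Now let $N\to\infty$. Both minimizing indices tend to infinity, and $N_1^{-2}+N_2^{-2}\ge8(N+3)^{-2}$. The assertion follows. $\square$

Since $\Delta_N\le D_N\le1$, Lemmas 2.2 and 2.3 prove Theorem 1.2.

## 3 Proof of Theorem 1.3

For the lower bound we use the quadratic form
$$
Q(f):=\mathbb E\operatorname{Var}(f(U)\mid V)=\sum_{k\ge1}(1-r_k^2)f_k^2.
$$
We also need a standard representation. If $Z\sim\mathrm{Beta}(a,b)$ with positive integers $a,b$, and the $E_l$ are independent standard exponentials, then
$$
-\log Z\overset{\rm d}=\sum_{l=a}^{a+b-1}\frac{E_l}l,\qquad\text{so that}\qquad \frac b{a(a+b)}\le\operatorname{Var}\log Z\le\frac{2b}{a(a+b)}. \tag{3.1}
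$$
The passage from one cut to $N$ steps in the next lemma is in the spirit of the improved Cheeger inequality of Kwok *et al.* (2013).

**Lemma 3.1** (The cost of jumps). If $g$ is nondecreasing with at most $N$ values, then
$$
Q(g)\ge c\,\frac\eta N\operatorname{Var}g(U),\qquad \|g(V)-g(U)\|^2\ge c\,\frac{\min\{s,1\}}N\operatorname{Var}g(V).
$$

**Proof:** Write $g$ as a constant plus fewer than $N$ positive multiples of indicators $\mathbf 1_{(z,1)}$. When the left sides are expanded, all cross terms are nonnegative. The variance of the sum is at most $N$ times the sum of the variances. It thus suffices to prove both inequalities for $g=\mathbf 1_{(z,1)}$, without the factor $1/N$.

For the first, put $w(v)=\mathbb P(vB>z)$ and define $z_0$ by $w(z_0)=1/2$. Set
$$
q=\mathbb E\min\{w(V),1-w(V)\},\qquad p=\min\{\mathbb P(U\le z),\mathbb P(U>z)\}.
$$
Then $Q(g)\ge q/2$ and $\operatorname{Var}g(U)\le p$, so we may assume $q<p/2$. Since $|\mathbb P(U>z)-\mathbb P(V>z_0)|\le q$, both tails of $V$ at $z_0$ have mass at least $p/2$. Let $h=\frac14(\operatorname{Var}\log B)^{1/2}$. By (2.5), $1/2\le w\le3/4$ on $[z_0,z_0e^h]$. By (3.1),
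$$
\frac{\operatorname{Var}\log B}{\operatorname{Var}\log V}\ge\frac{dm}{2i(m-j)}\ge\frac{\eta^2}2.
$$
Applying (2.6) to $\log V$ now gives $q\ge c\eta p$.

For the second, take $h=\frac12\mathbb E(-\log B)\ge d/(2j)$. By (3.1), $\mathbb E(\log B)^2\le2(\mathbb E\log B)^2$. The Paley–Zygmund inequality gives $\mathbb P(-\log B\ge h)\ge1/8$, and hence
$$
\|g(V)-g(U)\|^2=\mathbb P(U\le z<V)\ge\tfrac18\,\mathbb P(z<V\le ze^h).
$$
Finally $h^2/\operatorname{Var}\log V\ge d^2m/(8j(m-j))\ge s^2/8$, and (2.6) applies again. $\square$

**Lemma 3.2** (Distance from a line). If $f$ is a step function with at most $N$ cells and $x\in\mathbb R$, then
$$
Q(f-x\varphi_1)\ge c\,x^2\eta^2/(1+N\eta)^2.
$$

**Proof:** Let $\mu$ and $\tau$ be the mean and standard deviation of $B$, so that $\tau^2/\mu^2=d/(i(j+1))<1$. Given $V=v$, the density of $U$ is at least $1/(16v\tau)$ on $I_v=[v(\mu-\tau/9),v(\mu+\tau/9)]$.

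Let $K(v)$ be the number of cut points in $I_v$. On each of the resulting $K(v)+1$ pieces, $f-x\varphi_1$ is linear with slope $-x/\sigma_1$. On a piece of length $L$, its squared distance from any constant integrates to at least $x^2L^3/(12\sigma_1^2)$. By convexity of the cube,
$$
\operatorname{Var}\big(f(U)-x\varphi_1(U)\mid V=v\big)\ge c\,\frac{x^2v^2\tau^2}{\sigma_1^2(1+K(v))^2}.
$$
Let $V^*\sim\mathrm{Beta}(j+2,m-j)$, whose density is proportional to $v^2p_2(v)$. Since $\tau^2\mathbb EV^2=\mathbb E\operatorname{Var}(U\mid V)=\eta^2\sigma_1^2$, Jensen's inequality gives
$$
Q(f-x\varphi_1)\ge c\,x^2\eta^2\big(1+\mathbb EK(V^*)\big)^{-2}.
$$
A fixed cut point belongs to $I_v$ only if $\log v$ lies in an interval of length $\log\frac{9\mu+\tau}{9\mu-\tau}\le\frac\tau{4\mu}$. By (2.5) and (3.1), for $v=V^*$ this has probability at most
$$
\min\Big\{1,\frac14\sqrt{\frac{d(j+2)(m+2)}{i(j+1)(m-j)}}\Big\}\le\min\Big\{1,\frac\eta{2r}\Big\}\le2\eta.
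$$
Thus $\mathbb EK(V^*)\le2N\eta$. $\square$

**Proof of the lower bound in Theorem 1.3:** Fix a partition with at most $N$ cells, and let $R$ be the corresponding maximal correlation. On the space of centered step functions, $\operatorname{Var}\mathbb E(f(U)\mid V)$ is the quadratic form of a positive semidefinite operator $T$. This operator conditions successively on $V$, on $U$, and on the cell of $U$. It therefore preserves nondecreasing functions.

Such functions span the space, so one of them has a nonzero projection on the top eigenspace. Its normalized iterates under $T$ converge to a nondecreasing top eigenfunction. Hence there is a standardized nondecreasing step function $f$ with $R^2\le\sum_kr_k^2f_k^2$.

For $k\ge2$, (2.4) gives $r_k^2/r^2\le r_k^{2/3}$, so $1-r_k^2/r^2\ge(1-r_k^2)/3$. Consequently,
$$
2(1-R/r)\ge1-R^2/r^2\ge Q_0/3,\qquad Q_0:=Q(f-f_1\varphi_1).
$$
Clearly $Q_0\ge\eta^2(1-f_1^2)$. Together with Lemma 3.2, this shows that $Q_0\ge c\eta^2/(1+N\eta)^2$, which settles the case $N\eta\ge1$. If $N\eta\le1$, it gives $\eta^2\le CQ_0$. Lemma 3.1 then yields
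$$
c\eta/N\le Q(f)\le Q_0+\eta^2\le CQ_0.\qquad\square
$$

For the upper bound, Theorem 1.2 covers $N\eta\ge1$. So assume $N\ge3$ and $N\eta\le1$, which implies $r^2\ge8/9$. Put
$$
Y=(V-\mu_2)/\sigma_1,\qquad t=(\mu_2-\mu_1)/\sigma_1.
$$
The same increasing affine map sends $U$ to $X$ and $V$ to $Y+t$. From (2.1) and $V-U\sim\mathrm{Beta}(d,m-d)$ we get $r\le\sigma_2/\sigma_1\le1/r$ and
$$
\|Y-X\|^2=\frac{d(m-d)}{i(m-i)}\le2\eta^2,\qquad s^2\le t^2=\frac{d^2(m+1)}{i(m-i)}\le2s^2. \tag{3.2}
$$

**Lemma 3.3** (Random staircases). Let $h>0$, and let $\Lambda$ be a finite set of integers containing every $l$ with $|l|h<1/9$. Take $\Theta$ uniform on $(-1/18,1/18)$, write $\mathbb E'$ for expectation over $\Theta$, and define
$$
G(x)=\min\{h,1\}\cdot\#\{l\in\Lambda:\Theta+lh<x\}.
$$
Let $W=Y$ or $W=Y+t$. Then, for every value of $\Theta$,
$$
1-\rho(G(X),G(W))\le C\operatorname{Var}(G(W)-G(X)),
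$$
where $\rho$ is read as zero if $G(W)$ is constant. Moreover,
$$
\mathbb E'\|G(W)-G(X)\|^2\le10\big(h\|W-X\|+\|W-X\|^2\big).
$$

**Proof:** There are at least $\max\{1,\frac1{9h}-1\}$ jumps in $(-1/18,1/18)$, so $G(1/18)-G(-1/18)\ge1/18$. By (2.5), $X$ lies on each side of this interval with probability at least $c$. Thus $\operatorname{Var}G(X)\ge c$. The first claim follows because $\rho\ge0$ and $(1-\rho^2)\operatorname{Var}G(X)\le\operatorname{Var}(G(W)-G(X))$.

The points $\Theta+lh$ have intensity at most $9+1/h$, so $\mathbb E'|G(y)-G(x)|\le10|y-x|$. Also $|G(y)-G(x)|\le h+|y-x|$. Multiplying these bounds and integrating proves the second claim. $\square$

**Proof of the upper bound in Theorem 1.3:** Take
$$
h=1/N,\qquad \Lambda=\{l:|l|<N/9\}. \tag{3.3}
$$
As $N\ge3$, we have $|\Lambda|\le(N-1)/2$. So $G(X)$ and $G(Y)$ are step functions of $U$ and $V$ on a common partition with at most $N$ cells. Lemma 3.3 and (3.2) give
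$$
\Delta_N\le1-R_N^*\le C(\eta/N+\eta^2)\le C\eta/N.\qquad\square
$$

## 4 Proof of Theorem 1.4

The case $N\eta\ge1$ follows from Theorems 1.2 and 1.3. The main step in the remaining case is the next lemma.

**Lemma 4.1** (The cost of using a single function). If $N\ge2$ and $N\eta\le1/9$, then
$$
1-\rho_N^*\ge c\,\frac sN\,e^{-CN^2s^2}.
$$

**Proof:** Let $g$ be nondecreasing and nonconstant, with distinct values on the cells determined by $0=z_0<\cdots<z_{N'}=1$, where $N'\le N$. Let $a_1,a_2$ be the means and $\tau_1,\tau_2$ the standard deviations of $g(U),g(V)$. Put
$$
Z_1=\frac{g(U)-a_1}{\tau_1},\qquad Z_2=\frac{g(V)-a_2}{\tau_2},\qquad \theta=\|Z_1-Z_2\|,
$$
so that $\theta^2=2(1-\rho(g(U),g(V)))$.

When $\theta$ is small, we shall reweight $(U,V)$ so that $V$ nearly always lies in a higher cell than $U$, although the two marginals remain close. These two properties are incompatible when there are few cells.

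*Step 1: a change of measure.* Set $\alpha=1-\tau_1/\tau_2$, $\beta=(a_2-a_1)/\tau_2>0$ and $\nu=(\alpha^2+\beta^2)^{1/2}$. The variables $F_l=(\alpha Z_l+\beta)/\nu$ satisfy $\|F_l\|=1$ and $\|F_1-F_2\|\le\theta$. For the function
$$
\Psi=\frac{g-a_1}{\tau_1}-\frac{g-a_2}{\tau_2},
$$
direct substitution gives
$$
\Psi(U)=\nu F_1,\qquad \Psi(V)=\frac{\tau_2}{\tau_1}\nu F_2,\qquad Z_1-Z_2=\nu F_1-\frac{g(V)-g(U)}{\tau_2}. \tag{4.1}
$$
The last identity and Lemma 3.1 show that $(\nu+\theta)^2\ge c\min\{s,1\}/N$. It also shows that $Z_1-Z_2=\nu F_1$ when $g(U)=g(V)$. Therefore
$$
\mathbb E[F_1^2;\,g(U)=g(V)]\le\min\Big\{1,\frac{\theta^2}{\nu^2}\Big\}\le\frac{4\theta^2}{(\nu+\theta)^2}\le\frac{CN\theta^2}{\min\{s,1\}}. \tag{4.2}
$$

Define probability measures $\pi_1(A)=\mathbb E[F_1^2;U\in A]$ and $\pi_2(A)=\mathbb E[F_2^2;V\in A]$. By (4.1), their densities are proportional to $\Psi^2p_1$ and $\Psi^2p_2$. Hence $\pi_2$ has density $e^\ell$ with respect to $\pi_1$, where
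$$
\ell(u)=d\log\frac u{1-u}+\text{constant}.
$$
Finally, let $\mathbb M$ be the measure with density $\min\{F_1^2,F_2^2\}$ with respect to $\mathbb P$. Its total mass is $1-\frac12\mathbb E|F_1^2-F_2^2|\ge1-\theta$. Thus
$$
0\le\pi_1(A)-\mathbb M(U\in A)\le\theta,\qquad 0\le\pi_2(A)-\mathbb M(V\in A)\le\theta. \tag{4.3}
$$

*Step 2: the increment of $\ell$ is small.* Write $\ell(V)-\ell(U)=\xi_1+\xi_2$, where
$$
\xi_1=d\log\frac VU,\qquad \xi_2=d\log\frac{1-U}{1-V}.
$$
By (2.2), $\xi_1$ is independent of $F_2$ and $\xi_2$ is independent of $F_1$. So $\mathbb M(\xi_l\in A)\le\mathbb P(\xi_l\in A)$ for every Borel set $A$.

By (2.1), both $d/i$ and $d/(m-j)$ are at most $2\eta^2$. Hence, by (3.1), each $\xi_l$ is stochastically smaller than $2\eta^2\Gamma_d$, where $\Gamma_d$ is a sum of $d$ independent standard exponentials.

Put $b=64s^2$, $\lambda=8N^2b=512N^2s^2$ and
$$
\zeta_k=\mathbb M\big(\ell(U)\le(k-1)b,\ \ell(V)>kb\big),\qquad k\ge1.
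$$
With $\chi(x)=x\mathbf 1_{\{x>1\}}$, the number of these events that occur is at most
$$
\chi\big((\xi_1+\xi_2)/b\big)\le\chi(2\xi_1/b)+\chi(2\xi_2/b).
$$
Consequently,
$$
\sum_k\zeta_k\le2\,\mathbb E\chi\Big(\frac{\Gamma_d}{16d}\Big)=\frac18\mathbb P(\Gamma_{d+1}>16d)\le2^{d-2}e^{-8d}\le e^{-7d}\le e^{-\lambda}. \tag{4.4}
$$
Here we used $\mathbb Ee^{\Gamma_{d+1}/2}=2^{d+1}$ and $\lambda=512(N\eta)^2d<7d$.

*Step 3: the marginals are close.* Let $P_k=\pi_1(\ell>kb)$. By (4.3), for $k\ge1$,
$$
e^{kb}P_k\le\pi_2(\ell>kb)\le P_{k-1}+\zeta_k+\theta. \tag{4.5}
$$
Take $K=4N$, so that $bK^2/2=\lambda$. Iterating (4.5) and using (4.4) gives
$$
P_K\le e^{-bK(K+1)/2}+e^{-\lambda}+K\theta\le2e^{-\lambda}+K\theta.
$$
Now subtract $P_k$ from both sides of the second inequality in (4.5), and average over $K<k\le2K$. The differences $P_{k-1}-P_k$ telescope. Hence some $k$ in this range satisfies
$$
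\int_{\{\ell>kb\}}(e^\ell-1)\,\mathrm d\pi_1\le\frac{P_K+e^{-\lambda}}K+\theta\le\frac{3e^{-\lambda}}{4N}+2\theta.
$$
Since $0<kb\le\lambda/N$, it follows that, for every Borel set $A$,
$$
\pi_2(A)\le e^{\lambda/N}\pi_1(A)+\frac{3e^{-\lambda}}{4N}+2\theta. \tag{4.6}
$$

*Step 4: passing through the cells.* Let $T_k=\pi_1((z_k,1))$, so that $T_0=1$ and $T_{N'}=0$. If $U>z_{k-1}$, then either $V>z_k$ or both variables lie in the $k$th cell. By (4.3) and (4.6),
$$
T_{k-1}\le e^{\lambda/N}T_k+\frac{3e^{-\lambda}}{4N}+3\theta+\mathbb M\big(U,V\in(z_{k-1},z_k]\big).
$$
Iterate this over $k=1,\dots,N'$, and bound the sum of the last terms by (4.2). The result is
$$
e^{-\lambda}\le\frac34e^{-\lambda}+3N\theta+\frac{CN\theta^2}{\min\{s,1\}}.
$$
One of the last two terms is at least $e^{-\lambda}/8$. Therefore $\theta^2\ge cN^{-2}\min\{1,Ns\}e^{-2\lambda}$. As $\min\{1,x\}\ge xe^{-x^2}$ for $x\ge0$, the lemma follows. $\square$

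**Proof of the lower bound in (1.2):** Theorem 1.3 gives $D_N\ge c\eta/N$. If $1/9<N\eta\le1$, this suffices, because $\sqrt d\,e^{-CN^2s^2}\le\sqrt d\,e^{-Cd/81}$ is bounded. If $N\eta\le1/9$, then
$$
1-\rho_N^*=1-r+rD_N\le\eta^2+D_N\le CD_N,
$$
and Lemma 4.1 supplies the second term. $\square$

For the upper bound we keep the notation $Y,t$ of Section 3.

**Lemma 4.2.** If $\eta\le1/3$, then $\mathbb P(|Y|>x)\le2e^{-cx^2}+C\eta^4$ for all $x>0$.

**Proof:** Let $q=\min\{j,m-j\}$. By (2.1), $q\ge1/(2\eta^2)$ and $\sigma_1^2\asymp\sigma_2^2\asymp q/n^2$. The event $\{V\le v\}$ says that a binomial $(n,v)$ count is at least $j$. Apply Bernstein's inequality at $v=\mu_2\pm y$, after replacing $V$ by $1-V$ if $j>m/2$. This gives
$$
\mathbb P(|V-\mu_2|>y)\le2\exp\Big(-\frac{ny^2}{3(q/m+y)}\Big).
$$
With $y=x\sigma_1$, the right side is at most $2\exp(-cx^2/(1+\eta x))$. Consider $x\le1/\eta$ and $x>1/\eta$ separately. $\square$

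**Proof of the upper bound in (1.2):** If the staircase $G$ of Lemma 3.3 has at most $N-1$ jumps, then $G(X)$ and $G(Y+t)$ are the $i$th and $j$th order statistics from a parent with at most $N$ atoms. Hence
$$
D_N\le1-\rho_N^*\le C\,\mathbb E'\operatorname{Var}\big(G(Y+t)-G(X)\big). \tag{4.7}
$$

Suppose first that $Nt\le1$, so that $Ns\le1$. Use the choice (3.3). By (3.2), $\|Y+t-X\|\le2s$, and Lemma 3.3 gives $D_N\le C(s/N+s^2)\le Cs/N$. This proves the claim in this case.

Now let $Nt>1$. Choose a positive integer $k$ such that $h:=t/k\ge1/N$. Put $K=\lfloor(N+1)/4\rfloor\ge N/6$ and
$$
\Lambda=\{l:|l|<K\}\cup\{l:|l-k|<K\}.
$$
Then $|\Lambda|\le4K-2\le N-1$, and Lemma 3.3 applies because $Kh\ge1/6$.

The functions $G(y)$ and $G(y+t)$ have the same jumps on $|y-\Theta|<Kh$. Their difference is therefore constant on $|y|\le Nh/9$. Everywhere, it lies between $0$ and $\min\{t,N\}$. By Lemma 4.2 and (3.2), there is an absolute constant $c_1\in(0,1]$ such that
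$$
\operatorname{Var}\big(G(Y+t)-G(Y)\big)\le Cs^2e^{-c_1N^2h^2}+CN^2\eta^4.
$$
Lemma 3.3 also gives $\mathbb E'\|G(Y)-G(X)\|^2\le C(h\eta+\eta^2)$. Since $N^2\eta^4\le\eta^2\le h\eta$, (4.7) becomes
$$
D_N\le C\big(h\eta+s^2e^{-c_1N^2h^2}\big). \tag{4.8}
$$

It remains to choose $k$. Put $h_0=N^{-1}\sqrt{(1+\log d)/c_1}$. If $t\le h_0$, take $k=1$. Then $h\eta\le h_0\eta$ and
$$
s^2e^{-c_1N^2h^2}\le s^2e^{-c_1N^2s^2}\le C\,\frac sN\,e^{-c_1N^2s^2/2}.
$$
If $t>h_0$, take $k=\lfloor t/h_0\rfloor$. Then $h_0\le h\le2h_0$ and $s^2e^{-c_1N^2h^2}\le s^2/d=\eta^2\le\eta/N$. In both cases (4.8) gives the upper bound in (1.2). $\square$

## 5 Concluding Remarks

**Remark 5.1** (Uniform populations). The lower bounds on the losses in Theorems 1.3 and 1.4 apply to every uniform population of size $N\ge3$. They thus refine (1.1), in the setting of Theorem 1.1, for every sample size.

The upper bound in Theorem 1.2, however, requires unequal probabilities. To see this, take $i=1$, $j=n$ and $q=(1-1/N)^n$. For $u,v\in[1/N,1-1/N]$,
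$$
\operatorname{Cov}(\mathbf 1_{\{U>u\}},\mathbf 1_{\{V>v\}})\le(1-u)^nv^n,
$$
so the correlation of these indicators is at most $q/(1-q)$. Decomposing a nondecreasing function into its jumps, we get $\rho(X_{1:n},X_{n:n})\le Nq/(1-q)$ for every uniform population of size $N$. For fixed $N$ this is exponentially small in $n$, whereas $r=1/n$.

**Remark 5.2** (Two atoms). The condition $N\ge3$ cannot be dropped from Theorem 1.3. On two points every function is affine, so $\Delta_2=D_2$. If $\eta\le1/18$ and $s\le1$, Lemma 4.1 gives $\Delta_2\ge cs-\eta^2$. The ratio $\Delta_2/\eta$ is therefore unbounded.

**Remark 5.3** (What remains open). The bounds (1.2) determine $D_N$ up to constant factors whenever $Ns$ or $d$ is bounded. Beyond the transition, for $C\sqrt{1+\log d}/s\le N\le1/\eta$, they differ by a factor of order $\sqrt{1+\log d}$. This factor comes from repeating the staircase far into the tails, and we have not determined how much of it is necessary. The best constants in the exponents of (1.2) are also left open. Finally, Theorem 1.2 raises the question of whether $D_N\le2\pi\sqrt3/N^2$ holds for every $N$.
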